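# Exact Asymptotics of the Arimoto–Blahut Algorithms on Finite Alphabets: A Hierarchy of Iterated Logarithms

Claude

*Autonomous unpublished manuscript*

*Abstract*—**For any fixed channel with finite alphabets and any strictly positive starting vector, the long-run behavior of the Arimoto–Blahut algorithm is determined by a finite chain of nearest-point problems. No rank, uniqueness, or nondegeneracy assumption is made. If the chain is empty, the error after $r$ steps is exponentially small. Otherwise it is, up to a smaller remainder, a finite alternating sum of terms of orders $r^{-2}$, $(r\log r)^{-2}$, $(r\log r\log\log r)^{-2},\dots$, with explicit coefficients that do not depend on the starting vector. The probability of each input letter is found up to a convergent positive factor, and the decay laws that can occur are classified completely. Chains of every length exist. When the chain is nonempty, the asymptotic stopping time of the usual termination test is also obtained. Corresponding results hold, at a fixed Lagrange multiplier, for constrained channels and for finite sources with finite distortions.**

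## I. Introduction

The capacity of a channel and the rate-distortion function of a source, both due to Shannon [1], [2], are seldom available in closed form. They are usually evaluated by the iterations of Arimoto [3] and Blahut [4]. The main theorems of [4] (Theorems 3, 6, and 10) assert that these iterations tend to the correct value from every strictly positive starting vector. They do not describe how the limit is approached.

Arimoto bounded the error after $r$ steps by $(\log n)/r$ for a channel with $n$ inputs and a uniform start. Convergence is exponential when the optimal input is unique and strictly positive [3], [6], [7]. The difficult case arises when some letter meets the Kuhn–Tucker condition with equality but is used by no optimal input.

The closest work on this case is that of Nakagawa *et al.* [8], [9], who assume that the rows of the channel are linearly independent. They prove exponential convergence when no such letter exists. When one does, they study the second-order Taylor truncation of the iteration, and prove convergence of order $1/r$ for that truncation under sign, nonsingularity, and diagonal-dominance conditions. Weakening these conditions is posed as a problem in [9]. They also deduce an error of order $r^{-2}$ in mutual information from the hypothesis that every coordinate converges at order $1/r$. Related work treats slowing near rate-distortion transitions [10], bounds of order $1/r$ for entropic methods at boundary points [11], and the same order for matrix scaling [12].

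This paper treats the actual iteration on every finite channel. Each channel is assigned an integer $d\ge0$, its depth, and positive numbers $\kappa_1,\dots,\kappa_d$. If $d=0$, convergence is exponential. If $d\geq 1$, then

$$C-I(p^r,Q)=\frac{\kappa_1}{r^2}-\frac{\kappa_2}{(r\log r)^2}+\frac{\kappa_3}{(r\log r\log\log r)^2}-\cdots,$$

with exactly $d$ terms and a remainder of smaller order than the last. We also determine the decay law of every letter, and show exactly which laws are possible. In particular, a letter of the difficult kind need not have probability of order $1/r$. These are statements about a fixed channel as $r\to\infty$. Unlike Arimoto's bound, they are not uniform over channels.

The proof rests on a self-similarity. When the slowly vanishing probabilities are multiplied by $r$ and time is measured by $\log r$, they obey a recursion of the original type on a smaller alphabet. This step can be repeated until nothing remains.

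The chain of nearest-point problems is modeled on the nested maximum-margin problems of Soudry *et al.* [13]. They found iterated logarithms, up to a bounded remainder, in gradient descent on degenerate separable data. The splitting into a subspace and its complement parallels that of Ji and Telgarsky [14]. The contributions here are the reduction of the Arimoto–Blahut iterations to such a structure with summable errors, the alternating expansion, and the classification.

## II. Convergence to the Capacity of Unconstrained Discrete Channels

Logarithms are natural, and KL denotes relative entropy. Put

$$\ell_0(t)=t,\qquad \ell_i=\log\ell_{i-1},\qquad L_0=1,\qquad L_i=\ell_0\ell_1\cdots\ell_{i-1},\qquad \omega_i=e^{-\theta\ell_i}.$$

Thus $\ell_i'=1/L_i$. The symbol $\theta$ denotes a constant in $(0,1)$ that may be decreased from one occurrence to the next. Both $\theta$ and the constants in $O(\cdot)$ may depend on the problem and on the starting vector.

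Let $Q$ be a finite channel with rows $Q_j$, and discard output letters that cannot occur. Write $I(p)=I(p,Q)$. Given a strictly positive probability vector $p^0$, the algorithm is

$$p_j^{r+1}=\frac{p_j^rc_j^r}{\sum_ip_i^rc_i^r},\qquad c_j^r=\exp \mathrm{KL}(Q_j\|q^r),\tag{1}$$

where $q^r$ is the output distribution of $p^r$. Its termination test compares the two bounds

$$I_L^r=\log\sum_jp_j^rc_j^r,\qquad I_U^r=\log\max_jc_j^r .$$

Let $q^*$ be the output distribution of an optimal input. The Kuhn–Tucker conditions [4, Theorem 2] give

$$\mu_j:=C-\mathrm{KL}(Q_j\|q^*)\ge0\quad\text{for all }j.$$

In particular, $q^*$ is strictly positive. On functions of the output letter, use the inner product $\langle f,g\rangle=\sum_kq_k^*f_kg_k$ and its norm $|\cdot|$. Operations on such functions are componentwise. Define

$$b_j=Q_j/q^*,\qquad z^r=q^r/q^*-\mathbf 1,\qquad J=\{j:\mu_j=0\}.$$

Then $\langle b_j,\mathbf 1\rangle=1$. For any input $p$ with output $q$,

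$$C-I(p)=\mathrm{KL}(q\|q^*)+\sum_jp_j\mu_j.\tag{2}$$

Hence the optimal inputs are exactly the nonnegative vectors $u$ on $J$ with $\sum_Ju_jb_j=\mathbf 1$. This motivates the following definition.

*Definition:* A *system* is a finite family $(b_j)_{j\in J}$ in a Euclidean space, together with a nonzero *target* $w$ that is a nonnegative combination of the family. A *solution* is a vector $u\ge0$ with $\sum_Ju_jb_j=w$. Let $S$ be the union of the supports of all solutions, and let $T=J\setminus S$. Let $P$ be the orthogonal projection onto $V=\operatorname{span}\{b_j:j\in S\}$, and put $a_j=b_j-Pb_j$ for $j\in T$.

*Lemma 1:* Suppose $T$ is nonempty, and let $\bar a$ be the point of the convex hull of $\{a_j:j\in T\}$ nearest the origin. Then $\bar a\ne0$. The vector $h=\bar a/|\bar a|^2$ satisfies $\langle a_j,h\rangle\ge1$ for $j\in T$, and it is a nonnegative combination of the $a_j$ with $j$ in

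$$J'=\{j\in T:\langle a_j,h\rangle=1\}.$$

*Proof:* Averaging solutions gives a solution $u$ with support $S$. If a convex combination $\sum_T\alpha_ja_j$ vanished, then $\sum_T\alpha_jb_j=\sum_S\beta_jb_j$ for some real $\beta_j$. For small $\epsilon>0$, the vector $u+\epsilon(\alpha-\beta)$ would be a solution whose support meets $T$, which is impossible.

The nearest point satisfies $\langle a_j,\bar a\rangle\ge|\bar a|^2$ for all $j\in T$. Equality must hold for every $j$ that has positive weight in a convex representation of $\bar a$. ∎

We call $(a_j)_{j\in J'}$, with target $h$, the *derived system*. It has fewer letters than the original, since $S$ is nonempty. After a finite number $d\ge0$ of derivations one therefore reaches a system with $T$ empty. This $d$ is the *depth*, and the successive new targets are denoted by $h_1,\dots,h_d$.

The depth and targets of a channel are those of $(b_j)_{j\in J}$ with $w=\mathbf 1$. They depend on $Q$ alone.

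The next fact is classical [3], [5]. Its proof is included because the identities in it are needed later.

*Theorem 1:* The sequence $p^r$ converges to an optimal input $u$ whose support is $S$.

*Proof:* Put $g_j^r=\log(p_j^{r+1}/p_j^r)=\log c_j^r-I_L^r$. Averaging under $p^r$ and under $p^{r+1}$ gives

$$I(p^r)+\mathrm{KL}(p^r\|p^{r+1})=I_L^r=I(p^{r+1})+\mathrm{KL}(q^{r+1}\|q^r)-\mathrm{KL}(p^{r+1}\|p^r).\tag{3}$$

By data processing, $I(p^r)\le I_L^r\le C$. Also

$$g_j^r=-\mu_j-\langle b_j,\log(\mathbf 1+z^r)\rangle+C-I_L^r.\tag{4}$$

For every optimal $u$, therefore,

$$\mathrm{KL}(u\|p^r)-\mathrm{KL}(u\|p^{r+1})=\sum_ju_jg_j^r=\mathrm{KL}(q^*\|q^r)+C-I_L^r\ge0 .$$

The right side is summable, so $z^r\to0$ and $g_j^r\to-\mu_j$. Every limit point of $p^r$ is thus optimal. If $u$ is a limit point, the nonincreasing sequence $\mathrm{KL}(u\|p^r)$ tends to zero, so $p^r\to u$. For any other optimal $u'$, the sequence $\mathrm{KL}(u'\|p^r)$ is bounded. Hence the support of $u$ contains that of $u'$. ∎

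We can now state the main result.

*Theorem 2:* Let $Q$ be any finite channel, with depth $d$ and targets $h_1,\dots,h_d$, and let $p^0$ be strictly positive. Then the following hold as $r\to\infty$.

a) The error in mutual information is

$$C-I(p^r)=\sum_{i=1}^d(-1)^{i-1}\frac{|h_i|^2}{2L_i(r)^2}+O\!\left(\frac{\omega_d(r)}{L_d(r)^2}\right).$$

b) The relative error in the output distribution is

$$z^r=\sum_{i=1}^d\frac{h_i}{L_i(r)}+O\!\left(\frac{\omega_d(r)}{L_d(r)}\right).$$

c) For every input letter $j$ there is a $K_j>0$, which may depend on $p^0$, such that

$$p_j^r=(K_j+o(1))\,e^{-\mu_jr}\prod_{i=1}^d\ell_{i-1}(r)^{-\langle b_j,h_i\rangle}.$$

*Proof:* Since $g_j^r\to-\mu_j$, letters outside $J$ have probability $O(e^{-\theta r})$. Hence $z^r$ differs from $\sum_Jp_j^rb_j-\mathbf 1$ by $O(e^{-\theta r})$. Since $\langle\mathbf 1,z^r\rangle=0$, equation (2) gives

$$C-I(p^r)=\tfrac12|z^r|^2+O(|z^r|^3+e^{-\theta r}).\tag{5}$$

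Because $0\le C-I_L^r\le C-I(p^r)$, equation (4) becomes

$$g_j^r=-\mu_j-\langle b_j,z^r\rangle+O(|z^r|^2+e^{-\theta r}).\tag{6}$$

Define an operator on $V$ by

$$Gv=\sum_{j\in S}u_j\langle b_j,v\rangle b_j.\tag{7}$$

It is positive definite, and Jensen's inequality gives

$$\langle Gv,v\rangle\le\sum_Su_j\langle b_j,v^2\rangle=|v|^2.$$

These facts and Theorem 1 show that $(p_j^r)_{j\in J}$ is a recursion in the sense of the Appendix, with times $t_r=r$.

Theorem 7 of the Appendix now gives b). Together with (5) it gives a), because $r^{-3}=O(\omega_d/L_d^2)$ when $d\ge1$.

For c), insert b) into (6) and sum over $r$. The terms $|z^r|^2$, $e^{-\theta r}$, and $\omega_d/L_d=\ell_d'e^{-\theta\ell_d}$ are all summable. By the integral test, the partial sums of $1/L_i$ equal $\ell_i(r)$ plus a convergent sequence. Thus

$$\log p_j^r+\mu_jr+\sum_{i=1}^d\langle b_j,h_i\rangle\ell_i(r)$$

has a finite limit. ∎

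*Corollary 1:* If $T$ is empty, the error is exponentially small. Otherwise $r^2(C-I(p^r))\to1/(2\gamma^2)$, where $\gamma$ is the distance from $V$ to the convex hull of $\{b_j:j\in T\}$.

*Proof:* Apply a), noting that $\gamma=|\bar a|=1/|h_1|$. ∎

Call $e^{-\mu r}\prod_{i=1}^d\ell_{i-1}(r)^{-\alpha_i}$, with $\mu\ge0$ and real $\alpha_i$, a *monomial*. By the integral test, it is summable over large $r$ exactly when either $\mu>0$, or some $\alpha_i$ differs from 1 and the first such exponent exceeds 1.

*Corollary 2:* The probability of each letter is asymptotic to a positive multiple of either a summable monomial or one of the functions $1/L_l(r)$, $0\le l\le d$.

*Proof:* Letters with $\mu_j>0$ are of the first kind. Let $J_l,S_l,T_l,V_l$ refer to the $l$th system, with $l=0$ for the channel itself. Each derived system lies in the span of its predecessor and is orthogonal to the predecessor's space $V$. Hence $h_i$ is orthogonal to $V_0,\dots,V_{i-1}$, and the first $i$ projections do not change $\alpha_i=\langle b_j,h_i\rangle$.

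A letter of $J$ leaves the chain in one of two ways. If $j\in S_l$, then $\alpha_i=1$ for $i\le l$. Also $\alpha_i=0$ for $i>l$, because $b_j\in V_0+\dots+V_l$. This gives the law $1/L_l$. If $j\in T_{l-1}\setminus J_l$, then $\alpha_i=1$ for $i<l$ and $\alpha_l>1$. This gives a summable monomial. ∎

Section V shows that every law on this list occurs.

We next consider termination. For $d\ge1$, the limits $\sigma_j=\lim rp_j^r$, $j\in T$, exist by Lemma 3 of the Appendix. Put

$$\eta=G^{-1}P\sum_{j\in T}\sigma_jb_j,\qquad \xi=\max_{j\in S}\langle b_j,\eta\rangle.\tag{8}$$

These quantities may depend on $p^0$ through $u$ and $\sigma$.

*Theorem 3:* Under the hypotheses of Theorem 2, the following hold.

a) If $d=0$, then $I_U^r-I_L^r$ is exponentially small. If $d\ge1$, then

$$r^2(I_U^r-I_L^r)\to\xi\ge|h_1|^2,$$

and, as $\epsilon\to0$, the test $I_U^r-I_L^r\le\epsilon$ is first met at $r=(1+o(1))\sqrt{\xi/\epsilon}$.

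b) At every depth,

$$C=I(p^r)+\frac12\sum_{j:\,p_j^r<r^{-1/2}}(p_j^r-p_j^{r+1})+O(r^{-3}).$$

Thus a correction read from two successive iterates removes the whole alternating sum.

*Proof:* We have $I_U^r-I_L^r=\max_jg_j^r\ge 0$. For $d=0$, both parts follow from (6) and Theorem 2. Suppose $d\ge1$.

a) By Lemma 3, $Pz^r=O(r^{-2})$, so $g_j^r=O(r^{-2})$ on $S$. On $T$ we have $p_j^r=O(1/r)$ and $rg_j^r\to-\langle b_j,h_1\rangle\le-1$. Consequently

$$\sum_jp_j^r(g_j^r)^2=O(r^{-3}).\tag{9}$$

It follows that

$$\mathrm{KL}(p^r\|p^{r+1})=\sum_jp_j^r(e^{g_j^r}-1-g_j^r)=O(r^{-3}).$$

By (3), $r^2(C-I_L^r)\to|h_1|^2/2$. Expanding (4) to second order gives, for $j\in S$,

$$g_j^r=\langle b_j,-z^r+r^{-2}\chi\rangle+o(r^{-2}),\qquad \chi=\tfrac12(h_1^2+|h_1|^2\mathbf 1).$$

Lemma 4 of the Appendix yields $r^2g_j^r\to\langle b_j,\eta\rangle$ on $S$. Off $S$, the numbers $g_j^r$ are eventually negative. Since $G\mathbf 1=\mathbf 1$,

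$$\xi\ge\sum_Su_j\langle b_j,\eta\rangle=\langle\mathbf 1,G\eta\rangle=\sum_T\sigma_j=|h_1|^2 .$$

The last equality holds because $\sigma$ solves the derived system. This proves the stated limit.

Finally, $\max_jg_j^r$ is never zero. If it were, $p^r$ would be a strictly positive fixed point and $T$ would be empty. The stopping time therefore tends to infinity as $\epsilon\to0$, and its asymptotic value follows.

b) For large $r$, the sum runs over exactly the letters outside $S$. By Lemma 3-b), it equals $|z^r|^2+O(r^{-3})$. Now use (5). ∎

## III. Convergence to Rate-Distortion Functions of Discrete Sources

Consider a finite source with probabilities $p_j>0$, a finite reproducing alphabet, and finite distortions $\rho_{jk}$. Fix $s<0$ and put $A_{jk}=e^{s\rho_{jk}}$. The iteration of [4, Theorem 6] is

$$q_k^{r+1}=q_k^r\,c_k(q^r),\qquad c_k(q)=\sum_jp_j\frac{A_{jk}}{(Aq)_j}.$$

Let $I_r$ and $D_r$ be the mutual information and distortion of the test channel $q_k^rA_{jk}/(Aq^r)_j$.

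Let $q^*$ minimize $F(q)=-\sum_jp_j\log(Aq)_j$ over probability vectors. The minimum $F^*$ equals $R(D_s)-sD_s$, and $c_k(q^*)\le1$ for all $k$ [4, Corollary 5 and Theorem 5]. Use the inner product $\langle f,g\rangle=\sum_jp_jf_jg_j$, and define

$$\mu_k=-\log c_k(q^*),\qquad b_k=\frac{e^{\mu_k}A_{\cdot k}}{Aq^*},\qquad z^r=\frac{Aq^r}{Aq^*}-\mathbf 1.$$

Again $\langle b_k,\mathbf 1\rangle=1$. The system of the source consists of the $b_k$ with $\mu_k=0$, with target $\mathbf 1$.

*Theorem 4:* For every such source, every $s<0$, and every strictly positive $q^0$, Theorem 2 and its corollaries hold with $I_r-sD_r-F^*$ in place of $C-I(p^r)$ and $q_k^r$ in place of $p_j^r$. If $d\ge1$, the upper and lower bounds of [4, Theorem 7] differ by $(\xi+o(1))/r^2$, with $\xi$ given by (8).

*Proof:* For any probability vector $q$, put $z=Aq/Aq^*-\mathbf 1=\sum_kq_ke^{-\mu_k}b_k-\mathbf 1$. Then

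$$F(q)-F^*=\langle\mathbf 1,z-\log(\mathbf 1+z)\rangle+\sum_kq_k(1-e^{-\mu_k}).\tag{10}$$

The minimizers of $F$ are therefore exactly the solutions of the system. The logarithmic increments are

$$g_k^r=-\mu_k+\log\langle b_k,(\mathbf 1+z^r)^{-1}\rangle.\tag{11}$$

For any solution $u$, Jensen's inequality gives

$$\sum_ku_kg_k^r\ge-\langle\mathbf 1,\log(\mathbf 1+z^r)\rangle=F(q^r)-F^*\ge 0.$$

Thus $\mathrm{KL}(u\|q^r)$ is nonincreasing and $F(q^r)\to F^*$. As in Theorem 1, $q^r$ converges to a solution with support $S$.

Taylor expansion of (10) and (11) gives (5) and (6), with $F(q^r)-F^*$ as the error. The proofs of Theorem 2, its corollaries, and (9) therefore apply. Direct substitution shows that

$$I_r-sD_r=F(q^r)-\mathrm{KL}(q^{r+1}\|q^r).$$

The last term is $O(\sum_kq_k^r(g_k^r)^2)$. This is $O(r^{-3})$ if $d\ge1$ and exponentially small if $d=0$, so it does not affect the expansion.

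The two bounds of [4, Theorem 7] differ by $\max_kg_k^r-\mathrm{KL}(q^{r+1}\|q^r)$. For $d\geq 1$ and $k\in S$ we have $\langle b_k,z^r\rangle=O(r^{-2})$, so (11) gives

$$g_k^r=\langle b_k,-z^r+r^{-2}h_1^2\rangle+o(r^{-2}).$$

Lemma 4 applies with $\chi=h_1^2$, and the argument ends as in Theorem 3-a). ∎

## IV. Convergence to the Capacity of Constrained Discrete Channels

Let $e_j$ be finite letter expenses, and fix $0\le s<\infty$. The iteration of [4, Theorem 10] is (1) with $c_j^r$ multiplied by $e^{-se_j}$. Put

$$I_s(p)=I(p)-s\sum_jp_je_j,\qquad C_s=\max_pI_s(p).$$

Let $q^*$ be the output distribution of a maximizer, and form the system of Section II using

$$\mu_j=C_s+se_j-\mathrm{KL}(Q_j\|q^*).$$

*Theorem 5:* Theorems 1–3 and Corollaries 1 and 2 hold for the constrained iteration, with $I_s$ and $C_s$ in place of $I$ and $C$.

*Proof:* The inequalities $\mu_j\ge0$ are the Kuhn–Tucker conditions [4, Theorem 9]. After the stated replacements, (2), (3), and (4) remain valid as written. The proofs use the iteration only through these identities. ∎

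Several simultaneous constraints are covered by replacing $se_j$ with $s_1e_j^1+s_2e_j^2+\cdots$.

## V. Examples

The first example is the channel with rows

$$(\tfrac12,\tfrac12,0,0),\qquad(0,0,\tfrac12,\tfrac12),\qquad(\tfrac12,0,\tfrac12,0).$$

Here $q^*$ is uniform, $S=\{1,2\}$, $T=\{3\}$, and $h_1=(1,-1,1,-1)$. The depth is 1 and $\eta=\mathbf 1$. From every strictly positive start,

$$p_3^r\sim\frac1r,\qquad C-I(p^r)\sim\frac1{2r^2},\qquad I_U^r-I_L^r\sim\frac1{r^2}.$$

The second example is a source with four equiprobable letters and

$$A=\frac15\begin{pmatrix}3&4&5\\3&4&3\\3&2&3\\3&2&1\end{pmatrix}.$$

Put $f_1=(1,1,-1,-1)$ and $f_2=(1,-1,1,-1)$. Then $q^*=(1,0,0)$, every $\mu_k$ is zero, and

$$b_1=\mathbf 1,\qquad b_2=\mathbf 1+f_1/3,\qquad b_3=\mathbf 1+(f_1+f_2)/3.$$

The depth is 2, with $h_1=3f_1$ and $h_2=3f_2$. Theorem 4 and two applications of Lemma 3-c) give $q_2^r\sim9/r$, $q_3^r\sim9/(r\log r)$, and

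$$I_r-sD_r-F^*=\frac9{2r^2}-\frac{9+o(1)}{2r^2\log^2r}.$$

The last example is a general construction, which shows that the list in Corollary 2 cannot be shortened.

*Theorem 6:* Let $d\ge0$. Let $\varphi$ be either $1/L_l$ with $0\le l\le d$, or a summable monomial with parameters $\mu,\alpha_1,\dots,\alpha_d$. There is a finite unconstrained channel of depth $d$ in which some letter has probability asymptotic to a positive multiple of $\varphi(r)$, from every strictly positive start. For each $s<0$, there is also a finite source with this property.

*Proof:* On $d+1$ equiprobable points, choose orthonormal functions $f_1,\dots,f_d$ of mean zero. For $1\le j\le d$, put $\tilde a_j=f_1+\dots+f_j$ and $\mu_j=0$. If $\varphi$ is summable, add a letter $*$ with $\tilde a_*=\sum_i\alpha_if_i$ and $\mu_*=\mu$.

The output letters are pairs $(x,y)$, where $1\le x\le M$ and $y$ is one of the $d+1$ points. Specify each row by its density relative to the uniform distribution. Take $M\geq 2$ *base letters*, with densities

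$$\tfrac12+\tfrac M2\,1_{\{x=x_0\}},\qquad 1\le x_0\le M.$$

Their average is $\mathbf 1$. They have a common divergence $C_M>0$ from the uniform distribution, and $C_M\ge\frac12\log M-\log2$. Fix $M$ so that $C_M$ exceeds every $\mu_j$.

Give each remaining letter the density

$$b_j(x,y)=1-\beta_j+\beta_jM\,1_{\{x=1\}}+\epsilon\tilde a_j(y),\qquad0\le\beta_j\le\tfrac12 .$$

Choose $\epsilon>0$ so small that $\max_y|\epsilon\tilde a_j(y)|\le\frac12$ and the divergence at $\beta_j=0$ is below $C_M-\mu_j$. At $\beta_j=\frac12$, Jensen's inequality in $y$ shows that the divergence is at least $C_M$. By continuity, some $\beta_j$ gives divergence exactly $C_M-\mu_j$. The Kuhn–Tucker conditions then show that $q^*$ is uniform and that the $\mu_j$ have the prescribed values.

The base letters and $\mathbf 1$ are orthogonal to $f_1$, while every other letter of $J$ has positive inner product with it. (For $d=0$ there are no such other letters.) Hence $S$ consists of the base letters, $V$ consists of the functions of $x$, and $a_j=\epsilon\tilde a_j$.

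We claim that $h_i=f_i/\epsilon$ and $S_i=\{i\}$ for $1\le i\le d$. Suppose this holds before stage $i$. Then $T_{i-1}$ consists of $i,\dots,d$, together with $*$ if $\mu=0$ and $\alpha_1=\dots=\alpha_{i-1}=1$. In the latter case summability forces $\alpha_i\ge1$.

The projections have removed the components along $f_1,\dots,f_{i-1}$. Every remaining vector has $f_i$-component at least $\epsilon$, and the vector of letter $i$ is $\epsilon f_i$. Thus $h_i=f_i/\epsilon$. If $i<d$, every other letter of $J_i$ has a positive $f_{i+1}$-component, so $S_i=\{i\}$. If $i=d$, summability excludes $*$ from $J_d$, so $J_d=S_d=\{d\}$.

The depth is therefore $d$. By Theorem 2-c), a base letter has the law $1/L_0$, letter $l$ has the law $1/L_l$, and letter $*$ has the law $\varphi$.

For a source, take the $d+1$ points as equiprobable source letters. Let $A$ have one base column $\frac12\mathbf 1$ and the further columns $\frac12e^{-\mu_j}(\mathbf 1+\epsilon\tilde a_j)$, and put $\rho=(\log A)/s$. The base letter alone is optimal, $V$ consists of the constants, and again $a_j=\epsilon\tilde a_j$. The same chain results, and Theorem 4 applies. ∎

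Taking $M=2$ and omitting $*$ gives a channel of depth $d$ with only $d+2$ inputs.

## Appendix

### Multiplicative Recursions

Fix a system, with the notation of Section II.

*Definition:* A *recursion* for the system is a sequence of strictly positive vectors $x^r=(x_j^r)_{j\in J}$, together with strictly increasing times $t_r\to\infty$, that has the three properties below. Here

$$\delta_r=t_{r+1}-t_r,\qquad z^r=\sum_Jx_j^rb_j-w,\qquad g_j^r=\log(x_j^{r+1}/x_j^r).$$

1. The vectors $x^r$ converge to a solution $u$ with support $S$.
2. For large $r$, $\delta_r\le1$ and $\delta_r\|G\|\le1$, where $G$ is defined by (7).
3. For each $j\in J$, $\;g_j^r=-\delta_r[\langle b_j,z^r\rangle+O(|z^r|^2+e^{-\theta t_r})]$.

*Lemma 2:* Let $0\le\beta'<\beta$, $X_r\ge0$, and $R_r>0$. Suppose that, for large $r$,

$$\beta\delta_r\le1,\qquad X_{r+1}\le(1-\beta\delta_r)X_r+\delta_r\epsilon_r,\qquad R_{r+1}\ge e^{-\beta'\delta_r}R_r .$$

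If $\epsilon_r=O(R_r)$, then $X_r=O(R_r)$. The same holds with $o$ in place of $O$.

*Proof:* Let $K>0$ satisfy $\epsilon_r\le(\beta-\beta')KR_r$ for large $r$. Since $R_{r+1}\ge(1-\beta'\delta_r)R_r$,

$$X_{r+1}-KR_{r+1}\le(1-\beta\delta_r)(X_r-KR_r).$$

Thus $X_r\le KR_r+O(e^{-\beta t_r})$. The last term is $o(R_r)$, because $R_r$ is at least a positive multiple of $e^{-\beta't_r}$. In the $o$ case, $K$ can be taken arbitrarily small. ∎

The next lemma is the self-similarity described in the Introduction.

*Lemma 3:* Let $x^r$ be a recursion, and put $v^r=Pz^r$ and $N_r=\sum_Tx_j^r$.

a) If $T$ is empty, then $z^r=O(e^{-\theta t_r})$.

b) If $T$ is nonempty, then $t_rN_r$ eventually lies between two positive constants, $v^r=O(t_r^{-2})$, and

$$N_r-N_{r+1}=\delta_r[\,|z^r|^2+O(t_r^{-3})].$$

c) If $T$ is nonempty, put $y_j^r=t_rx_j^r$. Then $(y_j^r)_{j\in J'}$, with times $\tau_r=\log t_r$, is a recursion for the derived system. For $j\in T\setminus J'$, $y_j^r=O(t_r^{-\theta})$.

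*Proof:* Put $m^r=z^r-v^r=\sum_Tx_j^ra_j$, so that $m^r=O(N_r)$. Exponentiating property 3 and using $\delta_r\le1$ gives

$$x_j^{r+1}-x_j^r=-\delta_rx_j^r[\langle b_j,z^r\rangle+O(|z^r|^2+e^{-\theta t_r})].$$

Multiply by $Pb_j$ and sum over $J$. On $S$ we have $\langle b_j,z^r\rangle=\langle b_j,v^r\rangle$ and $x_j^r\to u_j$. The leading terms on $T$ contribute $O(\delta_rN_r|z^r|)$. Since $v^r\to0$,

$$v^{r+1}=v^r-\delta_rGv^r+\delta_r[o(|v^r|)+O(N_r^2+e^{-\theta t_r})].$$

Let $\lambda>0$ be the least eigenvalue of $G$ on $V$. By property 2, for large $r$,

$$|v^{r+1}|\le(1-\tfrac12\lambda\delta_r)|v^r|+\delta_r\,O(N_r^2+e^{-\theta t_r}).\tag{12}$$

a) Here $N_r=0$ and $z^r=v^r$. Apply Lemma 2 to (12) with $R_r=e^{-\theta t_r}$ and $\theta<\lambda/2$.

b) Each $g_j^r$ is $o(\delta_r)$, so $N_{r+1}=N_re^{o(\delta_r)}$. Hence $\log N_r=o(t_r)$ and $e^{-\theta t_r}=O(N_r^2)$. Lemma 2, applied to (12) with $R_r=N_r^2$, gives $v^r=O(N_r^2)$. Therefore

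$$g_j^r=-\delta_r[\langle a_j,m^r\rangle+O(N_r^2)],\qquad j\in T.\tag{13}$$

Summing the corresponding increments of $x_j^r$ gives

$$N_r-N_{r+1}=\delta_r[|m^r|^2+O(N_r^3)],$$

and hence

$$\frac1{N_{r+1}}-\frac1{N_r}=\delta_r\left[\frac{|m^r|^2}{N_r^2}+O(N_r)\right].$$

The vector $m^r/N_r$ lies in the convex hull of the $a_j$. By Lemma 1, the last bracket is eventually between two positive constants. So $1/N_r$ has exact order $t_r$. Since $|z^r|^2=|m^r|^2+|v^r|^2$, part b) follows.

c) Put

$$\delta_r'=\tau_{r+1}-\tau_r,\qquad H^r=t_rm^r=\sum_Ty_j^ra_j,\qquad\nu_j=\langle a_j,h\rangle-1\ge0 .$$

The $y_j^r$, $j\in T$, are bounded, and $\delta_r'=(\delta_r/t_r)(1+O(1/t_r))$. Thus (13) becomes

$$\log\frac{y_j^{r+1}}{y_j^r}=\delta_r'[1-\langle a_j,H^r\rangle+O(1/t_r)]=-\delta_r'[\nu_j+\langle a_j,H^r-h\rangle+O(1/t_r)].\tag{14}$$

Let $\sigma$ be any solution of the derived system, extended by zero to $T$. We use Volterra's classical Lyapunov function (see [15]),

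$$\Phi_r(\sigma)=\sum_T\left[y_j^r-\sigma_j+\sigma_j\log(\sigma_j/y_j^r)\right]\ge0 .$$

Since $\sum_T\sigma_j\nu_j=0$ and $\sum_T(y_j^r-\sigma_j)a_j=H^r-h$, equation (14) gives

$$\Phi_{r+1}(\sigma)-\Phi_r(\sigma)=-\delta_r'\Psi_r+O(\delta_r'/t_r),\qquad\Psi_r=\sum_T\nu_jy_j^r+|H^r-h|^2 .$$

The error is summable, being $O(1/t_r-1/t_{r+1})$. Hence $\Phi_r(\sigma)$ converges for every such $\sigma$, and $\sum_r\delta_r'\Psi_r<\infty$.

Since $\sum_r\delta_r'=\infty$, there is a subsequence on which $\Psi_r\to0$ and $y^r$ converges. Its limit $\sigma^\infty$ is a solution of the derived system. Then $\Phi_r(\sigma^\infty)\to0$ along the subsequence, and therefore along the whole sequence. Thus $y^r\to\sigma^\infty$. Because $\Phi_r(\sigma)$ is bounded, the support of $\sigma^\infty$ contains that of every solution $\sigma$. This is property 1.

Property 2 holds because $\delta_r'\to0$. For $j\in T\setminus J'$ we have $\nu_j>0$, so (14) and $H^r\to h$ give $y_j^r=O(t_r^{-\theta})$. The residual $\hat z^r=\sum_{J'}y_j^ra_j-h$ of the derived system therefore satisfies

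$$H^r-h=\hat z^r+O(e^{-\theta\tau_r}).\tag{15}$$

Substituting (15) into (14) gives property 3. ∎

*Theorem 7:* Every recursion for a system of depth $d$ satisfies

$$z^r=\sum_{i=1}^d\frac{h_i}{L_i}+O\!\left(\frac{\omega_d}{L_d}\right),\qquad |z^r|^2=\sum_{i=1}^d(-1)^{i-1}\frac{|h_i|^2}{L_i^2}+O\!\left(\frac{\omega_d}{L_d^2}\right),$$

where the functions are evaluated at $t_r$.

*Proof:* We use induction on $d$. The case $d=0$ is Lemma 3-a). For $d\ge1$, Lemma 3-c) allows the induction hypothesis to be applied to $\hat z^r$, with times $\tau_r$. Note that

$$L_i(t)=t\,L_{i-1}(\log t),\qquad\omega_d(t)=\omega_{d-1}(\log t).$$

By Lemma 3-b) and (15),

$$z^r=t_r^{-1}[h_1+\hat z^r+O(e^{-\theta\tau_r})].$$

This proves the first formula.

The second formula does not follow by squaring the first, because the cross terms with the remainder are too large. Define

$$W(\tau)=\sum_{i=1}^{d-1}(-1)^{i-1}\frac{|h_{i+1}|^2}{L_i(\tau)^2},\qquad R(\tau)=\frac{\omega_{d-1}(\tau)}{L_{d-1}(\tau)^2}.$$

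By induction, $|\hat z^r|^2=W(\tau_r)+O(R(\tau_r))$. After decreasing $\theta$ in $R$, all errors that are exponentially small in $\tau_r$ are $O(R(\tau_r))$.

Put $Y_r=\sum_Ty_j^r$ and $\Delta_r=Y_r-|h_1|^2$. We have

$$\langle H^r,h_1\rangle=\sum_T(1+\nu_j)y_j^r=Y_r+O(e^{-\theta\tau_r}).$$

Expanding $|H^r-h_1|^2$ and using (15), we obtain

$$|H^r|^2=|h_1|^2+2\Delta_r+W(\tau_r)+O(R(\tau_r)).\tag{16}$$

On the other hand, (14) gives $Y_{r+1}-Y_r=\delta_r'[Y_r-|H^r|^2+O(1/t_r)]$. Hence

$$\Delta_{r+1}=(1-\delta_r')\Delta_r-\delta_r'W(\tau_r)+\delta_r'\,O(R(\tau_r)).$$

If $d=1$, then $W=0$. If $d\ge2$, then $W'(\tau)=O(\tau^{-3})=O(R(\tau))$. In either case, $X_r=|\Delta_r+W(\tau_r)|$ satisfies

$$X_{r+1}\le(1-\delta_r')X_r+\delta_r'\,O(R(\tau_r)).$$

The logarithmic derivative of $R$ equals $-\theta>-1$ if $d=1$, and tends to zero if $d\ge2$. Lemma 2, with times $\tau_r$ and $\beta=1$, therefore gives $\Delta_r=-W(\tau_r)+O(R(\tau_r))$. Now (16) reads

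$$|H^r|^2=|h_1|^2-W(\tau_r)+O(R(\tau_r)).$$

This change of sign is the source of the alternation. Since $|z^r|^2=t_r^{-2}|H^r|^2+O(t_r^{-4})$, the induction is complete. ∎

*Lemma 4:* Consider a recursion with $t_r=r$ and $T$ nonempty, and put $\sigma_j=\lim rx_j^r$ for $j\in T$. Suppose that, for some fixed vector $\chi$,

$$g_j^r=\langle b_j,-z^r+r^{-2}\chi\rangle+o(r^{-2}),\qquad j\in S.$$

Then $r^2g_j^r\to\langle b_j,\eta\rangle$ for $j\in S$, where $\eta$ is defined by (8).

*Proof:* Start from

$$v^{r+1}-v^r=\sum_Jx_j^r(e^{g_j^r}-1)Pb_j.$$

On $S$ we have $g_j^r=O(r^{-2})$ and $x_j^r\to u_j$. On $T$, equation (13) and Lemma 3-c) give

$$r^2x_j^r(e^{g_j^r}-1)\to-\sigma_j\langle a_j,h\rangle=-\sigma_j.$$

Therefore

$$v^{r+1}=v^r-Gv^r+r^{-2}G(P\chi-\eta)+o(r^{-2}).$$

The vector $f^r=v^r-r^{-2}(P\chi-\eta)$ thus satisfies $|f^{r+1}|\le(1-\lambda)|f^r|+o(r^{-2})$, where $\lambda$ is the least eigenvalue of $G$. By Lemma 2, $f^r=o(r^{-2})$. Substituting $v^r=r^{-2}(P\chi-\eta)+o(r^{-2})$ into the hypothesis proves the claim. ∎
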